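# The Budget Threshold for Sparse Policy Deployment in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse deployment may change a baseline policy at only $k$ states. We ask by what factor this budget must grow before a polynomial-time algorithm can come within $\varepsilon$ of the best $k$-state change in normalized discounted return. For $A$ actions per state and discount $\gamma\ge1/A$, the answer is $\Theta(\varepsilon^{-\alpha})$ with $\alpha=\log A/\log(1/\gamma)$, unless $\mathrm P=\mathrm{NP}$. The factor depends on neither $k$ nor the number of states, and the same threshold governs the continuous relaxation. The algorithm selects editable states by a capacity-limited flow that never reads the rewards, and then solves one MDP. The matching hardness rests on a new inequality for a controller that repeatedly keeps one part of a randomly split set. For $\gamma<1/A$, a factor $O(1/\varepsilon)$ suffices, and it is optimal up to logarithms under the Small-Set Expansion Hypothesis.

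## 1 Introduction

An optimal policy for a finite Markov decision process can be computed in polynomial time, but it may differ from the running policy almost everywhere. When each changed state must be reviewed or implemented separately, the useful policy is the best one with few changes. We determine how well that policy can be approximated.

Let $x_s(\pi)$ be the probability that a stationary policy $\pi$ departs from the baseline action at state $s$, and let $\operatorname{cost}(\pi)=\sum_s x_s(\pi)$. With the return $J$ normalized to $[0,1]$, the binary deployment problem and its continuous relaxation are

$$
\mathrm{OPT}_k^{\rm bin}=\max_{\substack{\pi\text{ deterministic}\\ \operatorname{cost}(\pi)\le k}}J(\pi),
\qquad
\mathrm{OPT}_k=\max_{\operatorname{cost}(\pi)\le k}J(\pi).
$$

Peng [17] bounds the loss incurred when a given continuous candidate is rounded. The candidate itself comes from a heuristic search, so the procedure has no guarantee relative to either optimum. We seek such a guarantee, and measure its price by the extra budget it needs.

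**The threshold.** Let $C^\star$ be the infimum of the factors $C\ge1$ for which a polynomial-time algorithm always finds a policy of cost at most $Ck$ and return at least $\mathrm{OPT}_k^{\rm bin}-\varepsilon$. Write $H=1/(1-\gamma)$. If $\mathrm P\ne\mathrm{NP}$, then for every $A\ge2$, $\gamma\ge1/A$ and $\varepsilon\in(0,1)$,

$$
\frac{\varepsilon^{-\alpha}}{1280\,A^3H^3}\ \le\ C^\star\ \le\ 2AH\,\varepsilon^{-\alpha},
\qquad \alpha=\frac{\log A}{\log(1/\gamma)}. \tag{1}
$$

With two actions, the discounts $1/2$, $0.8$ and $0.95$ give exponents $1$, about $3.1$ and about $13.5$. For fixed $A$ and $\varepsilon$, (1) gives $\ln C^\star=(1+o(1))H\ln A\ln(1/\varepsilon)$ as $\gamma\uparrow1$. The required budget is therefore exponential in the horizon, at exactly this rate.

### 1.1 Illustrative example

Take a complete $A$-ary decision tree of depth $T$. Replace each leaf by a block of $m$ states, entered uniformly. In a block, the baseline action ends the process with no reward. An edit leads to an absorbing state belonging to that block, and exactly one block pays. With $m+T$ edits, a policy reaches this block, edits all of it, and earns $\gamma^T$.

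Suppose the editable states must be chosen before the paying block is known. To lose at most $\gamma^T/2$, one needs half of every block. For large $m$, the budget grows by a factor of about $A^T/2=(\gamma^T)^{-\alpha}/2$. This instance becomes easy once the rewards are revealed. By (1), in the worst case, the rewards and polynomial computation together save only a factor independent of $\varepsilon$.

### 1.2 Related work

The closest work is [17], whose model is the case $A=2$. It proves curvature-based rounding bounds and the NP-hardness of computing the exact curvature. It does not address the approximability of the return. Hardness is known for other restricted planning problems, including mixtures of given policies [2] and sensor or actuator selection in factored MDPs [3]. We know of no earlier matching bounds for an edit budget at a fixed discount.

The exponent $\log A/\log(1/\gamma)$ is familiar from look-ahead planning, where it counts simulator calls [9, 10]. Here the MDP is given explicitly, and the exponent describes an approximation factor. Our flow is related in spirit to local PageRank computation [1] and to the divisible sandpile [15].

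Trade-offs between weight and satisfaction have also been studied for monotone formulas. The nearest result is the almost optimal NP-hardness of Collective Minimum Monotone Satisfying Assignment by Hirahara and Nanashima [8]. Our reduction starts from the 2-to-1 Games Theorem [5, 6, 12, 13]. It uses the biased long code of Dinur and Safra [7] and influence decoding in the style of [11]. Smoothing a maximum by a soft maximum is also standard. The new element is the analysis of decisions interleaved with random splits, which avoids any logarithmic loss.

### 1.3 Contributions

**Deployment with a global guarantee.** Theorem 3.3 gives a deterministic policy within $\varepsilon$ of the continuous optimum $\mathrm{OPT}_k$, with the budget inflation in (1). One set of editable states serves every reward function.

**Matching hardness.** Theorem 5.2 and Corollary 5.3 give the lower bound in (1). It holds even if the algorithm may return a fractional policy and competes only with binary ones. Theorem 5.4 treats $\gamma<1/A$.

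**Exact budgets.** Without inflation, it is NP-hard to distinguish unnormalized return $H-O(\log H)$ from return at most $1/2$. For small $k$, there is a fixed-parameter additive approximation scheme.

## 2 Preliminaries

We write $[a]_+=\max\{a,0\}$. For a nonnegative vector $v$, the sum of its entries is $|v|$. Distributions over states are row vectors.

### 2.1 Problem setting and assumptions

**Assumption 2.1.** The MDP is finite and is given explicitly by rational data. Each state has at most $A$ actions, one of which is its baseline action. Rewards lie in $[0,1]$. The integer $A\ge2$ and the rationals $\gamma,\varepsilon\in(0,1)$ are fixed. The integer budget $k\ge1$ is part of the input.

Let $\mu$ be the initial distribution and $P^0$ the baseline transition matrix. Define

$$
J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),
\qquad
\alpha=\max\Big\{1,\frac{\log A}{\log(1/\gamma)}\Big\}.
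$$

**Definition 2.2.** A factor $C\ge1$ is *achievable* if some deterministic polynomial-time algorithm always outputs a stationary, possibly randomized, policy $\pi$ with $\operatorname{cost}(\pi)\le Ck$ and $J(\pi)\ge\mathrm{OPT}_k^{\rm bin}-\varepsilon$.

Policy evaluation and the computation of an optimal deterministic policy are linear-algebraic and linear-programming tasks [18]. Both take polynomial time.

### 2.2 Set functions and cited results

For a finite set $\Sigma$, let $\nu_p$ be the law of a subset that contains each element independently with probability $p$. For $g:2^\Sigma\to\mathbb R$, put

$$
D_ig(B)=g(B\cup\{i\})-g(B),\qquad Dg(B)=(D_ig(B))_{i\in\Sigma}.
$$

The Efron–Stein inequality [4] reads

$$
\operatorname{Var}_{\nu_p}g\le p\,\mathbb E_{\nu_p}\|Dg\|_2^2. \tag{2}
$$

Let $\chi_I(B)=\prod_{i\in I}(\mathbf 1_{i\in B}-p)/\sqrt{p(1-p)}$ be the orthonormal Fourier basis for $\nu_p$. The general hypercontractivity theorem [16, Chapter 10] states that

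$$
\Big\|\sum_I\sigma^{|I|}b_I\chi_I\Big\|_{L^r(\nu_p)}^2\le\sum_Ib_I^2
\quad\text{if } r>2,\ \ 0\le\sigma\le\frac{\min\{p,1-p\}^{1/2-1/r}}{\sqrt{r-1}}. \tag{3}
$$

A *2-to-1 game* consists of a distribution on the edges $e=(u,v)$ of a bipartite multigraph, label sets $\Sigma_u,\Sigma_v$, and maps $\phi_e:\Sigma_u\to\Sigma_v$ whose fibers have size at most two. Its value is the maximum, over labelings $\ell$, of $\Pr_e[\phi_e(\ell(u))=\ell(v)]$.

**Theorem 2.3 (2-to-1 Games Theorem [5, 6, 12, 13]).** For every $\zeta>0$, it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from those of value at most $\zeta$, with label sets of size bounded in terms of $\zeta$.

The next result is used only for $\gamma<1/A$. For a weighted undirected graph, let $W$ be its random walk and $\operatorname{vol}$ its stationary measure. Put $E(X,X')=\sum_{u\in X}\operatorname{vol}(u)W(u,X')$.

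**Theorem 2.4 (Raghavendra, Steurer and Tulsiani [19, Theorem 3.5]).** Assume the Small-Set Expansion Hypothesis. There is $c\in(0,1]$ such that, for every integer $d\ge2$ and every $\zeta>0$, it is NP-hard to distinguish the following cases.

- Yes: some set $X$ has $\operatorname{vol}(X)=1/d$ and $E(X,X)\ge\frac34\operatorname{vol}(X)$.
- No: every set $X$ has $E(X,X)\le\operatorname{vol}(X)^{1+c}+\zeta$.

To obtain this form, fix the expansion parameter in [19] to be a small constant. Then bound the $\rho$-noise stability of a Gaussian set of measure $m$ by $m^{2/(1+\rho)}$, using hypercontractivity [16].

## 3 Flow bounds for deployment

The algorithm sends mass forward from the initial distribution. Each state routes its first $\theta$ units of mass along the baseline action only. Any further mass is copied along all actions. The states that use up their allowance become editable.

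### 3.1 Capacity-limited flow

Set

$$
n=\lceil\log_\gamma\varepsilon\rceil,\qquad
\theta=\frac{(1-\gamma)\gamma^n}{k},\qquad
M(s,s')=\max_aP(s'\mid s,a).
$$

The rows of $M$ sum to at most $A$. Start from $m_0=\mu$, and for $t=0,\dots,n$ compute

$$
z_t(s)=\min\Big\{m_t(s),\ \theta-\sum_{t'<t}z_{t'}(s)\Big\},
\qquad
m_{t+1}=\gamma\big(z_tP^0+(m_t-z_t)M\big). \tag{4}
$$

Let $U=\{s:\sum_{t=0}^nz_t(s)=\theta\}$. Note that $0\le z_t\le m_t$, and that $z_t(s)=m_t(s)$ for all $t\le n$ when $s\notin U$.

**Lemma 3.1 (Size of the editable set).** $|U|\le2Hk\max\{A,1/\gamma\}^n$.

*Proof.* Summing (4) over states gives $|m_{t+1}|\le\gamma A|m_t|-\gamma(A-1)|z_t|$. Divide by $(\gamma A)^{t+1}$ and telescope from $|m_0|=1$ to get

$$
\sum_{t=0}^n(\gamma A)^{-t}|z_t|\le\frac A{A-1}\le2.
$$

Hence $\theta|U|\le\sum_t|z_t|\le2\max\{1,\gamma A\}^n$. Substitute the value of $\theta$. ∎

### 3.2 Return guarantee

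Let $\pi_U$ follow $\pi$ on $U$ and the baseline elsewhere.

**Lemma 3.2 (Loss from restriction).** If $\operatorname{cost}(\pi)\le k$, then $J(\pi_U)\ge J(\pi)-\varepsilon$.

*Proof.* Write $x_s=x_s(\pi)$. Let $\tau$ be the first time that $\pi$ takes a non-baseline action outside $U$. Couple the two policies so that they agree before time $\tau$. Since rewards lie in $[0,1]$,

$$
J(\pi)-J(\pi_U)\le\mathbb E\gamma^\tau\le\gamma^{n+1}+\sum_{t=0}^n\gamma^t\Pr[\tau=t]. \tag{5}
$$

Put $h_t(s)=\gamma^t\Pr[s_t=s,\ \tau\ge t]$. Then $h_{t+1}=\gamma h_tQ$, where row $s$ of $Q$ is the transition row of $\pi$ if $s\in U$, and is $(1-x_s)P^0(s,\cdot)$ otherwise. Entrywise, $Q\le M$ and $Q\le P^0+Q'$. Here $Q'$ collects the non-baseline transitions of $\pi$ from states of $U$, so its row sums are $x_s\mathbf 1_{s\in U}$.

Define the excess $e_t=[h_t-m_t]_+$, with $e_0=0$. From $h_t\le z_t+(m_t-z_t)+e_t$ we obtain $h_{t+1}\le m_{t+1}+\gamma z_tQ'+\gamma e_tQ$. Therefore

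$$
|e_{t+1}|\le\sum_{s\in U}x_sz_t(s)+|e_t|-\sum_{s\notin U}x_se_t(s).
$$

Outside $U$ we have $h_t\le z_t+e_t$, and so

$$
\gamma^t\Pr[\tau=t]=\sum_{s\notin U}x_sh_t(s)\le\sum_{s\notin U}x_s\big(z_t(s)+e_t(s)\big).
$$

Adding the last two displays gives $\gamma^t\Pr[\tau=t]+|e_{t+1}|-|e_t|\le\sum_sx_sz_t(s)$. Summing over $t$ bounds the sum in (5) by $\theta\sum_sx_s\le(1-\gamma)\gamma^n$. The total loss is at most $\gamma^n\le\varepsilon$. ∎

**Theorem 3.3 (Deployment with bounded inflation).** In polynomial time one can compute a deterministic policy $y$ with

$$
J(y)\ge\mathrm{OPT}_k-\varepsilon,
\qquad
\operatorname{cost}(y)\le C^+k,
\qquad
C^+=2H\max\{A,1/\gamma\}\,\varepsilon^{-\alpha}.
$$

*Proof.* Compute $U$, delete all non-baseline actions outside $U$, and let $y$ be an optimal deterministic policy of the remaining MDP. Every $\pi_U$ is a policy of that MDP, so Lemma 3.2 gives the return bound. The cost bound follows from Lemma 3.1, since $n<1+\log_\gamma\varepsilon$ and $\max\{A,1/\gamma\}^{\log_\gamma\varepsilon}=\varepsilon^{-\alpha}$. ∎

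## 4 Control under random splitting

The lower bound uses the following process. A controller holds a set $B$, initially all of $\Sigma$. In each of $T$ rounds, it sees a fresh uniform coloring $c:\Sigma\to\{1,\dots,A\}$ and replaces $B$ by one of the parts $B^a=B\cap c^{-1}(a)$. It then receives $F(B)$. Its optimal expected payoff is $\operatorname{Val}(F)=G_0(\Sigma)$, where

$$
G_T=F,\qquad G_{t-1}(B)=\mathbb E_c\max_aG_t(B^a).
$$

Put $R=A^T$. A controller that ignores the colorings ends with a set of law $\nu_{1/R}$. An attentive controller can keep any one chosen element with certainty. The next result shows that it gains little when no single element matters to $F$.

**Proposition 4.1 (Splitting inequality).** Suppose that $\|DF(B)\|_2\le L$ for every $B$, and let $\kappa=\mathbb E_{\nu_{1/R}}\|DF\|_4^4$. Then

$$
\operatorname{Val}(F)\le\mathbb E_{\nu_{1/R}}F+4L\sqrt{A/R}+T(4+\ln A)\,\kappa^{1/4}.
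$$

By (2), $L/\sqrt R$ bounds the standard deviation of $F$. For small $\kappa$, the controller thus gains $O(\sqrt A)$ times this bound, however many rounds are played. A single choice among $R$ independent Gaussian payoffs would instead gain about $\sqrt{2\ln R}$ standard deviations. Avoiding this logarithm is what makes (1) tight up to a constant.

The reason is that later splits erase most of the effect of an early choice. Up to an error controlled by $\kappa$, the gradient of the value function shrinks by a factor $A$ at every backward step. Appendix A gives the proof.

## 5 Complexity of sparse deployment

Both reductions use an absorbing *goal* of reward one, an absorbing *sink* of reward zero, and states called *gates*. At a gate, the baseline action earns zero and enters the sink. The other action *opens* the gate: it earns one and enters the goal. All remaining rewards are zero. Opening a gate at time $T$ thus yields normalized return $\gamma^T$.

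Replication gives the gates prescribed costs and makes all other edits cheap.

**Lemma 5.1 (Weighted gates).** Take such an MDP with $n_0$ states, rational gate weights $w_g\ge0$ summing to one, and a rational constant $b>0$. In polynomial time one can construct a new MDP and a budget $k$ with the following properties.

1. A deterministic policy of the original MDP that opens gates of total weight at most $b$ gives a deterministic policy of cost at most $k$ with the same return.
2. A policy of cost at most $Ck$ has the same return as a policy of the original MDP whose opening probabilities $f(g)$ satisfy $\sum_gw_gf(g)\le2Cb$.

*Proof.* Let $N=\lceil n_0/b\rceil$ and $k=\lfloor2Nb\rfloor$. Replace gate $g$ by $\lfloor Nw_g\rfloor+1$ copies, entered uniformly. In the first claim, the number of edits is an integer no larger than $Nb+n_0\le2Nb$. In the second, let $f(g)$ be the mean opening probability over the copies of $g$. There are at least $Nw_g$ copies, so $N\sum_gw_gf(g)\le Ck\le2CNb$. ∎

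**Theorem 5.2 (Hardness of deployment).** Fix $A\ge2$, rationals $\gamma\in(0,1)$ and $\eta\in(0,1/4]$, and an integer $T$ such that $C=\eta^3A^{T-1}/20\ge1$. It is NP-hard to distinguish

$$
\mathrm{OPT}_k^{\rm bin}\ge(1-\eta)\gamma^T
\qquad\text{from}\qquad
\mathrm{OPT}_{Ck}\le2\eta\gamma^T.
$$

**The construction.** The MDP draws a left vertex of a 2-to-1 game and runs the splitting process on its labels. It projects the surviving labels to a random neighbor, adds random decoy labels, and enters the gate named by the resulting set. Given a good labeling, the policy keeps the correct label and opens only the gates that contain it. These gates have weight $O(A^{1-T}/\eta^2)$. If there is no good labeling, individual labels have little influence. Proposition 4.1 then says that the success probability barely exceeds the weight of the open gates. Appendix B gives the details.

**Corollary 5.3 (The inflation is optimal).** Let $\gamma\ge1/A$. Unless $\mathrm P=\mathrm{NP}$, no factor $C$ with $1\le C\le\varepsilon^{-\alpha}/(1280A^3H^3)$ is achievable.

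*Proof.* Take $\eta=1/(4H)$ and $T=\lfloor\log_\gamma\varepsilon\rfloor-1$. Then $A^T\ge\varepsilon^{-\alpha}/A^2$, so $\eta^3A^{T-1}/20\ge C$ and Theorem 5.2 applies. Its two thresholds differ by $(1-3\eta)\gamma^T>\gamma^{T+1}\ge\varepsilon$. An algorithm achieving $C$ therefore outputs a policy of return greater than $2\eta\gamma^T$ exactly in the first case. This return can be evaluated in polynomial time. ∎

Together with Theorem 3.3, this proves (1). When $\gamma<1/A$, the exponent in Theorem 3.3 stays at one. Small-set expansion supplies the corresponding obstruction.

**Theorem 5.4 (Small discounts).** Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. For every $\gamma$ there is $K$ such that, for all sufficiently small $\varepsilon$, no factor $C\le\varepsilon^{-1}/\ln^K(1/\varepsilon)$ is achievable, even with two actions per state.

Appendix C contains the proof.

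## 6 Exact budgets

The first consequence concerns the two-action model of [17]. It applies to the binary problem and also to the continuous search that precedes rounding. Recall that the unnormalized return $HJ$ lies in $[0,H]$.

**Corollary 6.1.** For two actions and every fixed $\gamma$ with $H\ge32$, it is NP-hard to distinguish

$$
H\cdot\mathrm{OPT}_k^{\rm bin}\ge H-3\log_2H-13
\qquad\text{from}\qquad
H\cdot\mathrm{OPT}_k\le\tfrac12.
$$

*Proof.* Apply Theorem 5.2 with $\eta=1/(4H)$ and $T=\lceil\log_2(2560H^3)\rceil$. Then $C\ge1$, $2\eta H=1/2$, and $H(1-\eta)\gamma^T\ge H-T-1/4\ge H-3\log_2H-13$. ∎

The hard instances have large budgets. For small budgets, the editable set can be searched directly.

**Corollary 6.2.** A deterministic policy of cost at most $k$ and return at least $\mathrm{OPT}_k^{\rm bin}-\varepsilon$ can be found by computing $U$ and solving at most $(eC^+)^k$ MDPs.

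*Proof.* Let $\pi$ attain $\mathrm{OPT}_k^{\rm bin}$. Then $\pi_U$ edits at most $k$ states, all in $U$, and loses at most $\varepsilon$. For each subset of $U$ of size $\min\{k,|U|\}$, solve the MDP in which only that subset is editable, and keep the best result. Since $|U|\le C^+k$, there are at most $(eC^+)^k$ such subsets. ∎

## 7 Conclusion

At a fixed discount, the price of efficient sparse deployment depends on the branching of the actions and the required accuracy, and not on the size of the MDP. For $\gamma\ge1/A$, a flow that ignores the rewards attains the best possible budget inflation up to a factor $O(A^4H^4)$. Allowing fractional edits does not change the threshold.

**Scope and extensions.** The results are worst-case statements about a known model. For $\gamma<1/A$, the lower bound with exponent one relies on the Small-Set Expansion Hypothesis and leaves a polylogarithmic gap. The exact polynomial prefactor in $A$ and $H$ also remains open.

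## Appendix A. Proof of Proposition 4.1

**Smoothing the maximum.** Fix $\lambda>0$ and let $\operatorname{smax}(z)=\lambda\ln\sum_{a=1}^Ae^{z_a/\lambda}$. This function lies between $\max_az_a$ and $\max_az_a+\lambda\ln A$. Its gradient $(p_a(z))_a$ is a probability vector, and its pure second derivatives lie in $[0,1/\lambda]$. Changing the single coordinate $z_a$ by $\delta$ therefore changes $\operatorname{smax}(z)$ by at most

$$
\min\{|\delta|,\ p_a(z)|\delta|+\delta^2/\lambda\}. \tag{6}
$$

Define

$$
V_T=F,\qquad V_{t-1}(B)=\mathbb E_c\operatorname{smax}\big(V_t(B^1),\dots,V_t(B^A)\big).
$$

By induction $V_t\ge G_t$, so it suffices to bound $V_0(\Sigma)$.

Write $\nu^t=\nu_{A^{-t}}$. If $B\sim\nu^{t-1}$, then each $B^a$ has law $\nu^t$. By Jensen's inequality, the operator

$$
\mathcal Kg(B)=\frac1A\sum_a\mathbb E_c\,g(B^a)
$$

is a contraction from $L^r(\nu^t)$ to $L^r(\nu^{t-1})$ for every $r\ge1$.

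**One backward step.** Let $i\notin B$. Adding $i$ to $B$ changes only the part with color $c(i)$. That color is uniform and independent of $(B^1,\dots,B^A)$. Thus (6) gives

$$
|D_iV_{t-1}(B)|\le\mathcal K|D_iV_t|(B), \tag{7}
$$

$$
|D_iV_{t-1}(B)|\le\frac1A\,\mathbb E_c\sum_ap_a|D_iV_t(B^a)|+\frac1\lambda\,\mathcal K\big((D_iV_t)^2\big)(B). \tag{8}
$$

Here $p_a$ is evaluated at $(V_t(B^1),\dots,V_t(B^A))$ and does not depend on $i$. Both inequalities also hold for $i\in B$, where the left side vanishes.

Applying the $L^4$ contraction to (7) and summing over $i$ shows that

$$
\mathbb E_{\nu^t}\|DV_t\|_4^4\le\kappa\qquad\text{for all }t. \tag{9}
$$

**Gradient decay.** Put $\xi_t(B)=\big[\|DV_t(B)\|_2-A^{t-T}L\big]_+$, so that $\xi_T=0$. Take the Euclidean norm over $i$ in (8). Minkowski's inequality, together with $\sum_ap_a=1$ and $p_a\le1$, gives

$$
\|DV_{t-1}(B)\|_2\le A^{t-1-T}L+\mathcal K\xi_t(B)+\frac1\lambda\,\mathcal K\big(\|DV_t\|_4^2\big)(B).
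$$

By the $L^2$ contraction and (9),

$$
\|\xi_{t-1}\|_{L^2(\nu^{t-1})}\le\|\xi_t\|_{L^2(\nu^t)}+\sqrt\kappa/\lambda.
$$

Hence $\|\xi_t\|_{L^2(\nu^t)}\le T\sqrt\kappa/\lambda$. By (2), the standard deviation $\sigma_t$ of $V_t$ under $\nu^t$ satisfies

$$
\sigma_t\le A^{-t/2}\big(A^{t-T}L+T\sqrt\kappa/\lambda\big). \tag{10}
$$

**Summing the gains.** Let $\bar V_t=\mathbb E_{\nu^t}V_t$. The maximum of the numbers $V_t(B^a)-\bar V_t$ is at most their Euclidean norm. Taking expectations gives

$$
\bar V_{t-1}\le\bar V_t+\sqrt A\,\sigma_t+\lambda\ln A.
$$

Sum over $t=1,\dots,T$, using (10) and $\sum_{j\ge0}A^{-j/2}<4$. Since $\bar V_0=V_0(\Sigma)$,

$$
V_0(\Sigma)\le\mathbb E_{\nu_{1/R}}F+4L\sqrt{A/R}+4T\sqrt\kappa/\lambda+T\lambda\ln A.
$$

Take $\lambda=\kappa^{1/4}$, or let $\lambda\downarrow0$ if $\kappa=0$. ∎

## Appendix B. Proof of Theorem 5.2

### B.1 The effect of decoy labels

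**Lemma B.1.** For $p,q\in(0,1)$ there are $r\in(2,4]$ and $\Lambda>0$, depending only on $p$ and $q$, with the following property. Let $\Sigma$ be finite, let $f:2^\Sigma\to[0,1]$, and put $g(Y)=\mathbb E_{Z\sim\nu_q}f(Y\cup Z)$. Then

$$
\|Dg(Y)\|_2^2\le\frac1{4q}\ \text{ for every }Y,
\qquad
\sum_j\|D_jg\|_{L^r(\nu_p)}^2\le\Lambda.
$$

*Proof.* Fix $Y$ and let $h(Z)=f(Y\cup Z)$. Then

$$
D_jg(Y)=\mathbb E[h\mid j\in Z]-\mathbb Eh=\operatorname{Cov}(h,\mathbf 1_{j\in Z})/q.
$$

By Bessel's inequality, the squared covariances sum to at most $q(1-q)\operatorname{Var}h\le q/4$. This proves the first bound.

Now let $Y\sim\nu_p$. Then $Y\cup Z\sim\nu_b$, where $b=p+q-pq$, and

$$
\mathbb E[\mathbf 1_{j\in Y\cup Z}-b\mid Y]=(1-q)(\mathbf 1_{j\in Y}-p).
$$

Let $\hat f(I)$ be the Fourier coefficients of $f$ under $\nu_b$. Independence of the coordinates gives

$$
g=\sum_I\rho^{|I|}\hat f(I)\chi_I,\qquad\rho=\sqrt{(1-q)p/b}<1,
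$$

where $\chi_I$ is the basis for $\nu_p$. The quantity $|D_jg(Y)|$ is at most the absolute value of

$$
g(Y\cup\{j\})-g(Y\setminus\{j\})=\frac1{\sqrt{p(1-p)}}\sum_{I\ni j}\rho^{|I|}\hat f(I)\chi_{I\setminus\{j\}}(Y).
$$

The upper limit on $\sigma$ in (3) tends to one as $r\downarrow2$. Choose $r\in(2,4]$ so that $\sigma=\sqrt\rho$ is allowed. Then

$$
\|D_jg\|_{L^r(\nu_p)}^2\le\frac1{p(1-p)}\sum_{I\ni j}\rho^{|I|}\hat f(I)^2.
$$

Sum over $j$ and use $\sum_I\hat f(I)^2\le1$. The second bound follows with $\Lambda=\max_{m\ge1}m\rho^m/(p(1-p))$. ∎

### B.2 MDP construction

Set

$$
R=A^T,\qquad p=1-(1-1/R)^2,\qquad q=\frac{9A}{\eta^2R},\qquad b=p+q-pq.
$$

The hypothesis $C\ge1$ ensures $T\ge1$ and $q<1$. Also $b\le2/R+q\le10A/(\eta^2R)$, so

$$
2Cb\le\eta. \tag{11}
$$

Take $r$ and $\Lambda$ from Lemma B.1. Choose $\zeta\in(0,\eta]$ so small that

$$
T(4+\ln A)\big(2\Lambda^{r/2}\zeta^{r/2-1}\big)^{1/4}\le\eta/20. \tag{12}
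$$

None of these constants depends on the label sets. Now take a game from Theorem 2.3 with this $\zeta$.

For an edge $e=(u,v)$, let $Y_e\subseteq\Sigma_v$ contain each $j$ independently with probability $1-(1-1/R)^{2-|\phi_e^{-1}(j)|}$. This set compensates for fibers with fewer than two elements. For every fixed $e$,

$$
B\sim\nu_{1/R}\quad\Longrightarrow\quad\phi_e(B)\cup Y_e\sim\nu_p. \tag{13}
$$

Besides the goal and the sink, the MDP has two kinds of state.

- A *decision state* is a tuple $(t,u,B,c)$, where $0\le t<T$, $u$ is a left vertex, $B\subseteq\Sigma_u$, and $c:\Sigma_u\to\{1,\dots,A\}$. Its actions are $1,\dots,A$, and action $1$ is the baseline.
- A *gate* is a pair $(v,X)$, where $v$ is a right vertex and $X\subseteq\Sigma_v$. Its weight is $\Pr[v]\,\nu_b(X)$, with $\Pr[v]$ the marginal of the edge distribution.

The initial state is $(0,u,\Sigma_u,c)$, with $u$ drawn from its marginal and $c$ uniform. For $t<T-1$, action $a$ leads to $(t+1,u,B^a,c')$ with a fresh uniform coloring $c'$. For $t=T-1$, it draws an edge $e=(u,v)$ conditionally on $u$, draws $Y_e$ and $Z\sim\nu_q$ independently, and enters the gate

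$$
\big(v,\ \phi_e(B^a)\cup Y_e\cup Z\big).
$$

The depth and the label sets have constant size, so the MDP is constructed in polynomial time. Apply Lemma 5.1 with the constant $b$ to obtain the final instance and its budget $k$.

### B.3 Completeness

Let $\ell$ be a labeling of value at least $1-\zeta$. At $(t,u,B,c)$ choose the action $c(\ell(u))$. Open $(v,X)$ exactly when $\ell(v)\in X$. The open gates have total weight $b$.

The label $\ell(u)$ survives every split. Whenever the sampled edge is satisfied, the set at the gate contains $\ell(v)$, and the gate is open. Lemma 5.1 gives $\mathrm{OPT}_k^{\rm bin}\ge(1-\zeta)\gamma^T\ge(1-\eta)\gamma^T$.

### B.4 Soundness

Suppose the game has value at most $\zeta$, and let $\pi$ have cost at most $Ck$. Let $f_v(X)$ be the opening probabilities from Lemma 5.1. Define

$$
g_v(Y)=\mathbb E_Zf_v(Y\cup Z),
\qquad
F_u(B)=\mathbb E_{e\mid u}\mathbb E_{Y_e}\,g_v(\phi_e(B)\cup Y_e).
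$$

The decision states implement the process of Section 4, so

$$
J(\pi)\le\gamma^T\,\mathbb E_u\operatorname{Val}(F_u). \tag{14}
$$

We bound the three terms of Proposition 4.1 in turn.

**The mean.** By (13), $\mathbb E_u\mathbb E_{\nu_{1/R}}F_u$ is the weighted average of the opening probabilities. By Lemma 5.1 and (11), it is at most $\eta$.

**The gradient.** Since $\phi_e(B\cup\{i\})=\phi_e(B)\cup\{\phi_e(i)\}$,

$$
D_iF_u(B)=\mathbb E_{e\mid u}\mathbb E_{Y_e}\,D_{\phi_e(i)}g_v(\phi_e(B)\cup Y_e). \tag{15}
$$

Each fiber of $\phi_e$ has at most two elements. Jensen's inequality and Lemma B.1 give $\|DF_u(B)\|_2^2\le1/(2q)$ for all $B$. With $L=(2q)^{-1/2}$,

$$
4L\sqrt{A/R}=\frac{\sqrt8}3\,\eta<0.95\,\eta.
$$

**The fourth moment.** Define

$$
\omega_v(j)=\frac{\|D_jg_v\|_{L^r(\nu_p)}^2}{\Lambda},
\qquad
\Omega_u(i)=\mathbb E_{e\mid u}\,\omega_v(\phi_e(i)).
$$

Then $\sum_j\omega_v(j)\le1$ and $\sum_i\Omega_u(i)\le2$. Label each right vertex $v$ at random, giving label $j$ probability at least $\omega_v(j)$. Label each left vertex $u$ by a maximizer of $\Omega_u$. The expected value of this labeling is at least $\mathbb E_u\max_i\Omega_u(i)$. Therefore

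$$
\mathbb E_u\max_i\Omega_u(i)\le\zeta.
$$

By (13), (15), and the inequalities of Minkowski and Jensen,

$$
\|D_iF_u\|_{L^r(\nu_{1/R})}\le\mathbb E_{e\mid u}\|D_{\phi_e(i)}g_v\|_{L^r(\nu_p)}\le\big(\Lambda\Omega_u(i)\big)^{1/2}.
$$

Let $\kappa_u=\mathbb E_{\nu_{1/R}}\|DF_u\|_4^4$. Since $|D_iF_u|\le1$ and $r\le4$,

$$
\kappa_u\le\sum_i\big(\Lambda\Omega_u(i)\big)^{r/2}\le2\Lambda^{r/2}\big(\max_i\Omega_u(i)\big)^{r/2-1}.
$$

Concavity gives $\mathbb E_u\kappa_u^{1/4}\le(2\Lambda^{r/2}\zeta^{r/2-1})^{1/4}$. By (12), the last term of Proposition 4.1 averages to at most $0.05\,\eta$.

The three bounds add up to $\mathbb E_u\operatorname{Val}(F_u)\le2\eta$. By (14), $\mathrm{OPT}_{Ck}\le2\eta\gamma^T$. ∎

## Appendix C. Proof of Theorem 5.4

We use the Small-Set Expansion Hypothesis of [14] only through Theorem 2.4.

### C.1 MDP construction

Let $c$ be the constant of Theorem 2.4. Let $T$ be the least positive integer with $\exp(-(1+c)^T)\le\varepsilon/2$, and put

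$$
d=\Big\lfloor\frac{(\gamma/8)^T}{12\varepsilon}\Big\rfloor,
\qquad
p_0=\exp(-1-30/c^2).
$$

Then $T=O(\log\log(1/\varepsilon))$. For a suitable $K=K(\gamma)$ and all small $\varepsilon$, we have $d\ge2$ and $p_0d/2\ge\varepsilon^{-1}/\ln^K(1/\varepsilon)$. It suffices to rule out every factor $C\le p_0d/2$.

Take a graph from Theorem 2.4 with this $d$ and with a constant $\zeta$ chosen in Section C.3. Put $b_j=\sum_{i=1}^j8^{-i}$. The MDP has states $(j,u)$ for $0\le j\le T$, and starts at $(T,u)$ with $u\sim\operatorname{vol}$. The state $(0,u)$ is a gate of weight $\operatorname{vol}(u)$. Each state $(j,u)$ with $j\ge1$ has two actions.

- The baseline action enters the goal with probability $\gamma^{j-1}b_j$, and the sink otherwise.
- The other action moves to $(j-1,u')$ with $u'\sim W(u,\cdot)$.

Apply Lemma 5.1 with $b=1/d$.

Fix the opening probabilities $f$. By backward induction, the optimal normalized value at $(j,u)$ is $\gamma^j(b_j+\psi_j(u))$, where

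$$
\psi_0=f,\qquad\psi_j=\big[W\psi_{j-1}-8^{-j}\big]_+.
$$

Each $\psi_j$ takes values in $[0,1]$. Let $\bar\psi_j$ be its mean under $\operatorname{vol}$. The best return for this $f$ is $\gamma^T(b_T+\bar\psi_T)$, and deterministic choices at the states with $j\ge1$ attain it.

### C.2 Completeness

Let $X$ be the set in the Yes case, and take $f=\mathbf 1_X$. Starting from $X$, repeatedly delete any vertex $u$ whose probability of stepping into the current set is below $1/4$. Each deletion lowers the internal edge mass by at most $\operatorname{vol}(u)/2$. The final set $X^*$ therefore satisfies

$$
\operatorname{vol}(X^*)\ge E(X^*,X^*)\ge\tfrac14\operatorname{vol}(X)=\frac1{4d}.
$$

Every vertex of $X^*$ steps into $X^*$ with probability at least $1/4$. Since $8^{-(j-1)}/4-8^{-j}=8^{-j}$, induction gives $\psi_j\ge8^{-j}$ on $X^*$. Hence

$$
\mathrm{OPT}_k^{\rm bin}\ge\gamma^Tb_T+\frac{(\gamma/8)^T}{4d}\ge\gamma^Tb_T+3\varepsilon.
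$$

### C.3 Soundness

In the No case, consider a policy of cost at most $Ck$. Lemma 5.1 gives $\bar\psi_0\le2C/d\le p_0$.

Fix $j\ge1$. Put $\delta=8^{-j}$, $X=\{\psi_{j-1}>\delta/2\}$ and $X'=\{\psi_j>0\}$. On $X'$ we have $W\mathbf 1_X>\delta/2$. Markov's inequality gives $\operatorname{vol}(X)\le2\bar\psi_{j-1}/\delta$ and $\operatorname{vol}(X')\le2\operatorname{vol}(X)/\delta$. Thus $\operatorname{vol}(X\cup X')\le6\bar\psi_{j-1}/\delta^2$. Applying the No condition to $X\cup X'$ yields

$$
\frac\delta2\operatorname{vol}(X')\le E(X',X)\le\big(6\bar\psi_{j-1}/\delta^2\big)^{1+c}+\zeta.
$$

Since $\bar\psi_j\le\operatorname{vol}(X')$ and $c\le1$,

$$
\bar\psi_j\le72\,\delta^{-5}\big(\bar\psi_{j-1}^{\,1+c}+\zeta\big)\le e^{15j}\big(\bar\psi_{j-1}^{\,1+c}+\zeta\big). \tag{16}
$$

For $\zeta=0$, iterating the right side of (16) from $p_0$ gives

$$
\exp\Big(-(1+c)^T\Big[\ln\frac1{p_0}-15\sum_{j=1}^Tj(1+c)^{-j}\Big]\Big).
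$$

The sum is at most $(1+c)/c^2\le2/c^2$, so this expression is at most $\exp(-(1+c)^T)\le\varepsilon/2$. The iterated bound is continuous in $\zeta$ and independent of the graph. We may therefore fix $\zeta>0$ so that $\bar\psi_T\le\varepsilon$.

It follows that $\mathrm{OPT}_{Ck}\le\gamma^Tb_T+\varepsilon$ in the No case. In the Yes case, an algorithm achieving $C$ returns at least $\gamma^Tb_T+2\varepsilon$. Evaluating its output would distinguish the two cases of Theorem 2.4 in polynomial time. ∎
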